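# A DIRECT BOUND ON THE SPANNING NUMBER OF COMPLEMENTARY CONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $N(A,q)$ count the solutions of the linear complementarity problem with an $n\times n$ matrix $A$ and a vector $q$. Tamir proved that $\min_{q\ne0}N(A,q)\le 2^{n-1}-1$ when $A$ is nondegenerate and $n\ge2$. We give a proof of a few lines that uses no earlier theorem. Under the same assumptions it yields the bound $2^{n-2}$, and shows that $q$ can be taken to be a coordinate unit vector or its negative.

The same count extends the bound $2^{n-1}-1$ to all real matrices of order $n\ge 2$. We also give nondegenerate matrices showing that $2^{n-2}$ is best possible up to a factor $O(\sqrt n)$.

---

For a real $n\times n$ matrix $A$ and $q\in\mathbb R^n$, the linear complementarity problem $(q,A)$ asks for $x,y\in\mathbb R^n$ with

$$y=Ax+q,\qquad x\ge0,\qquad y\ge0,\qquad x^{\mathsf T}y=0. \tag{1}$$

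Since $x$ determines $y$, we also call $x$ a solution. Write $N(A,q)$ for the number of solutions. The *spanning number* $N_*(A)=\min_{q\ne0}N(A,q)$ measures how many times the complementary cones of $A$ cover the space. The matrix $A$ is *nondegenerate* if none of its principal minors vanishes, and is a *Q-matrix* if (1) is solvable for every $q$. We write $e_1=(1,0,\dots,0)^{\mathsf T}$, and $q_S$, $A_{SS}$ for the subvector and principal submatrix indexed by a set $S$.

The main theorem of Tamir [8, Theorem 4] states that $N_*(A)\le2^{n-1}-1$ for every nondegenerate $A$ of order $n\ge2$. This note proves the stronger bound $N_*(A)\le 2^{n-2}$ for the same matrices. Lemma 1 and Theorem 2 contain the whole proof. The rest of the note concerns degenerate matrices and the accuracy of the bound.

Tamir's work grew out of questions of Ingleton [3] and Censor [1] on the largest possible number of solutions. His proof, the only earlier one we know, has two steps. He first compares $q$ with $-q$, cone by cone, to get $N(A,q)+N(A,-q)\le2^n$. This leaves the possibility that $N(A,q)=2^{n-1}$ for all $q\neq0$. He excludes it by a theorem of Murty [6, Theorem 7.2], according to which a number of solutions that is constant over all $q\ne0$ must equal one.

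We keep Tamir's idea of comparing $q$ with $-q$. The change is to count supports of solutions and to take $q=e_1$, for which nearly half of the supports are impossible. No equality case remains, so neither Murty's theorem nor a substitute for it is needed. Generators of the complementary cones, such as $e_1$, and their negatives were used earlier as test points for a different question, whether $A$ is a Q-matrix, by Kelly and Watson [4] and by Ghorbal and Kozaily [2].

**Lemma 1:** Let $A$ be a nondegenerate $n\times n$ matrix, and let $q$ have exactly $s\ge1$ nonzero components. Then

$$N(A,q)+N(A,-q)\le 2^n-2^{n-s}+1 .$$

**Proof:** Since $q\ne0$, the vector $x=0$ solves at most one of the two problems. Let $x\ne0$ solve $(\sigma q,A)$, where $\sigma=\pm1$, and let $S=\{i: x_i>0\}$ be its support. By (1) we have $y_S=0$, so

$$x_S=-\sigma A_{SS}^{-1}q_S. \tag{2}$$

The left side is positive. Hence $q_S\ne0$, and $S$ determines first $\sigma$ and then $x$. There are $2^n-2^{n-s}$ sets $S$ with $q_S\ne0$. ∎

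**Theorem 2:** Let $A$ be a nondegenerate matrix of order $n\ge2$. Then one of the problems $(e_1,A)$ and $(-e_1,A)$ has at most $2^{n-2}$ solutions. In particular,

$$N_*(A)\le2^{n-2}\le2^{n-1}-1 .$$

**Proof:** By Lemma 1 with $s=1$, the integers $N(A,e_1)$ and $N(A,-e_1)$ have sum at most $2^{n-1}+1$. The smaller is therefore at most $2^{n-2}$. ∎

The same count recovers Tamir's inequality for nondegenerate $A$:

$$N(A,q)+N(A,-q)\le2^n\qquad\text{for all } q. \tag{3}$$

For $q\ne0$ this follows from Lemma 1, and for $q=0$ equation (2) shows that $x=0$ is the only solution. If $A$ is also a Q-matrix, (3) gives $N(A,q)\le2^n-1$.

Next we show that Tamir's bound on the spanning number does not require nondegeneracy.

**Theorem 3:** Every real matrix $A$ of order $n\ge2$ satisfies $N_*(A)\le2^{n-1}-1$.

**Proof:** By Theorem 2 we may assume that some $A_{SS}$ is singular. For each such $S$, the vectors $q$ with $q_S$ in the range of $A_{SS}$ form a proper subspace of $\mathbb R^n$. Choose $q$ outside these finitely many subspaces. Then $q\ne0$, and no such $S$ is the support of a solution of $(q,A)$ or $(-q,A)$. As in Lemma 1, each remaining set, including the empty set, supports at most one solution of the two problems together. Thus $N(A,q)+N(A,-q)\le2^n-1$, and the smaller term is at most $2^{n-1}-1$. ∎

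We now ask how large the spanning number can be. From direct sums of a $3\times3$ matrix of Murty [6], Tamir [8, Theorem 6] obtained nondegenerate Q-matrices with at least $2^{\lfloor n/3\rfloor}$ solutions for all $q$ outside a set with empty interior. Morris [5] and Stewart [7] later found matrices whose associated piecewise linear maps have high topological degree, of order $2^n/\sqrt n$ in [7]. The absolute value of the degree is a lower bound on $N(A,q)$ for generic $q$.

The matrices below extend Murty's example and, as we recall it, are of the kind used by Morris. We claim no novelty for them or for their behavior at generic $q$. To estimate $N_*$ we need a count valid at *every* $q\ne0$, and we get one by writing down solutions. Let $J$ be the $n\times n$ matrix of ones, and put $b_r=\binom r{\lfloor r/2\rfloor}$.

**Theorem 4:** Let $n\ge3$, $k=\lfloor (n-1)/2\rfloor$ and $m=2k+1$. Then $M_n=2J-mI$ is a nondegenerate Q-matrix, and $N_*(M_n)\ge 1+b_{n-3}$.

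**Proof:** Every eigenvalue of a principal submatrix of order $r$ equals $-m$ or $2r-m$. Both numbers are odd, so $M_n$ is nondegenerate. The problem $(0,M_n)$ has the solution $x=0$, so it remains to prove the bound.

Let $q\ne0$. By symmetry we may assume that $q_1$ is a smallest component of $q$. Put $d_i=q_i-q_1\ge0$. For each $k$-element set $T\subseteq\{2,\dots,n\}$ let

$$c(T)=mq_1+2\sum_{i\in T}d_i,\qquad t=|c(T)| .$$

Take $S=T$ if $c(T)\ge0$, and $S=T\cup\{1\}$ otherwise. In both cases $(m-2|S|)\,t=c(T)$. Define

$$(x_i,y_i)=\begin{cases}\big((d_i+t)/m,\ 0\big), & i\in S,\\ (0,\ d_i+t), & i\notin S.\end{cases}$$

These vectors are nonnegative and complementary. Since $d_1=0$,

$$2m\sum_j x_j=c(T)-mq_1+2|S|\,t=m(t-q_1).$$

Hence $(M_nx+q)_i=t-q_1-mx_i+q_i=y_i$ for every $i$, and each $T$ produces a solution.

If $c(T)\ne0$, no other set produces the same solution. Indeed, the solution determines $t=mx_1+y_1$, and when $t>0$ we have

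$$T=\{i\ge2: x_i>0\}. \tag{4}$$

Suppose that $d_i\ne d_j$ for some $i,j\ge2$. There are $b_{n-3}$ subsets $U$ of $\{2,\dots,n\}\setminus\{i,j\}$ with $k-1$ elements. For each of them $c(U\cup\{i\})\ne c(U\cup\{j\})$, so we can choose one of these two sets with $c\ne0$. The chosen sets give $b_{n-3}$ different solutions, and any set not chosen gives one more.

Suppose instead that $d_2=\dots=d_n$. If the common value is positive, (4) holds for every $T$. If it is zero, then $c(T)=mq_1\ne0$, and again (4) holds for every $T$. So there are at least $\binom{n-1}{k}\ge2b_{n-3}\ge1+b_{n-3}$ solutions. ∎

We have $b_r\ge1$ and $b_{r+3}\ge\binom{r+3}{\lfloor r/2\rfloor+1}\ge3b_r$, so $1+b_{r+3}\ge2(1+b_r)$. By induction $1+b_{n-3}\ge2^{\lfloor n/3\rfloor}$. Theorem 4 therefore contains [8, Theorem 6], with $q=0$ as the only exceptional vector. By Stirling's formula $b_{n-3}\sim2^{n-2}/\sqrt{2\pi n}$, so the bound $2^{n-2}$ is best possible up to a factor $O(\sqrt n)$. It is attained by the identity matrix for $n=2$, and by Murty's matrix $M_3$ for $n=3$.

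Finally, a third test vector shows that no nondegenerate $A$ attains it for $n\ge4$. Let $A'$ be $A$ without its first row and column. Let $a$ and $x'$ be $Ae_1$ and $x$ without their first entries.

By the proof of Lemma 1, the nonzero solutions of $(e_1,A)$ and $(-e_1,A)$ have pairwise different supports, all containing the index $1$. Thus $x\mapsto x'/x_1$ maps them injectively to solutions of $(a,A')$, and

$$N(A,e_1)+N(A,-e_1)\le1+N(A',a).$$

Now let $x$ solve $(-Ae_1,A)$ and have support $S$. If $x_1>0$, then $A_{SS}(x-e_1)_S=0$, so $x=e_1$. If $x_1=0$, then $x'$ solves $(-a,A')$. Hence

$$N(A,-Ae_1)\le1+N(A',-a).$$

Add these two inequalities and apply (3) to $A'$. Since $Ae_1\neq0$, we obtain $N_*(A)\le(2^{n-1}+2)/3$ for every nondegenerate $A$ of order $n\ge2$. This is less than $2^{n-2}$ when $n\ge4$. We do not determine the largest spanning number for these orders.
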